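\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\bm\varepsilon}
\newcommand{\bl}{{\bm\lambda}}
\newcommand{\bD}{\bm D}
\newcommand{\wQ}{\widehat Q}
\newcommand{\dm}{d_{\max}}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\allowdisplaybreaks

\title[Small reference distributions for structured ambiguity sets]{Reference distributions of logarithmic size for DRO problems over structured optimal transport ambiguity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

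\begin{document}

\begin{abstract}
Distributionally robust optimization (DRO) problems over multi-transport hyperrectangles have convex reformulations with one block of constraints per atom of the reference distribution. With $n$ independent components and $N$ samples there are $N^n$ atoms. We show that, after enlarging each transport budget by a fraction $\delta$ of the diameter of its component, $O(\delta^{-2}(m\ln\ln m+\ln n))$ atoms suffice for components of bounded complexity. The same atoms serve all budgets and all losses that are maxima of $m$ affine functions. The reduced program bounds the original one from above, and is no more conservative than a second enlargement by $\delta$. We prove that $\Omega(\delta^{-2}(m+\ln n))$ atoms can be necessary, however they are placed and weighted. For uncertainty quantification over unions of polyhedra, the required number of atoms is linear in $n$ up to logarithms. For general concave losses, and for clustering certified by a transport plan, it is exponential in $n$. The reductions also apply to chance-constrained problems.
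\end{abstract}

\maketitle

\section{Introduction}

Many engineered systems are driven by a large number of independent sources of randomness, each of which is known only through data. Distributionally robust optimization (DRO) protects decisions against the resulting modeling error by optimizing the worst expected cost over an ambiguity set of distributions. Wasserstein balls around the empirical distribution are a common choice, since they lead to convex programs whose size is proportional to the number of samples \cite{MK}.

To take advantage of independence, Chaouach, Oomen, and Boskos \cite{COB1} introduced multi-transport hyperrectangles (MTHs). An MTH has a separate transport budget for each of the $n$ components and is centered at the product of their empirical distributions. In \cite{COB2}, the same authors derived convex reformulations over MTHs for maxima of concave losses (Propositions 5.1 and 5.2), probabilities of unions of polyhedra (Theorem 6.1), and conditional value at risk (CVaR) constraints (Corollary 7.5). With $N$ samples, these programs have $N^n$ blocks of constraints. The remedy in \cite[Section 8 and Appendix B]{COB2} is to cluster the center into $K$ atoms and enlarge the budgets by the cost of moving the mass to the clusters. The enlargement is of order $K^{-1/d}$, where $d$ is the total dimension, so the size of the programs remains exponential in $n$ at a given accuracy.

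Other work on this model does not remove the difficulty. Exact transport computations with product distributions are \#P-hard \cite{TSKN}. Relaxations for i.i.d.\ components are studied in \cite{KFTSL}, and MTH duality is applied to local-discrepancy ambiguity sets in \cite{PB}. For a single Wasserstein distance, smaller reference distributions are obtained by scenario reduction \cite{RSKW} and by coresets \cite{HHLD}.

Closest to our approach are the generalization bounds for Wasserstein balls in \cite{Gao,AIM,LM}. From them we take the idea of using duality to trade a uniform sampling error for a change of radius. Here this requires uniform deviation bounds for maxima of $m$ functions. The general bounds in \cite{FR,AK} multiply the complexity of one piece by $\sqrt m$ and by logarithmic factors, which in our setting leads to at least $\delta^{-2}m\ln n$ atoms at accuracy $\delta$. On the Euclidean ball, \cite{KM} recently obtained deviations of order $\sqrt{m\ln m/K}$ from $K$ samples for $m$-means costs, through a bound for maxima of linear functions. These bounds do not use independence of the components.

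This paper determines how many atoms the reformulations of \cite{COB2} need when, as in clustering, one center must serve a whole class of losses and all budgets. Our first and main contribution (Theorem~\ref{thm:main}) is that
\[
O\big(\delta^{-2}(m\ln\ln m+\ln n)\big)
\]
atoms suffice for maxima of $m$ affine functions, when each component lies in a polytope of bounded dimension and with a bounded number of vertices. Thus the center can have far fewer atoms than there are components, although the class has more than $mn$ parameters. The proof rests on a deviation bound for product measures in which $m$ and $\ln n$ enter additively (Theorem~\ref{thm:deviation}). It also covers nonlinear separable pieces and chance constraints. Our second contribution is a bound of order $n\ln n$ for general polyhedral losses and uncertainty quantification (Theorem~\ref{thm:polyhedral}). Our third contribution is a set of lower bounds that hold for every choice of center (Theorem~\ref{thm:lower}). They show that the first bound is optimal up to the factor $\ln\ln m$, that linear growth in the second is unavoidable, and that clustering needs exponentially many atoms.

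Section~\ref{sec:prelim} collects notation and tools, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:basic} contains the two basic results on which the reductions rely. Sections~\ref{sec:DRO}, \ref{sec:UQ}, and~\ref{sec:CC} treat expected costs, uncertainty quantification, and chance constraints. Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

We write $[n]:=\{1,\ldots,n\}$ and $x_+:=\max\{x,0\}$. The relations $\succeq$ and $\succ$ are componentwise, $\bm 1$ is the vector of ones, and $\mathds 1_{\mathbb A}$ is the indicator of $\mathbb A$. The letters $C,c$ denote positive absolute constants that may change from line to line. We decompose $\R^d=\R^{d_1}\times\cdots\times\R^{d_n}$, with projections ${\rm pr}_k$, and set $\dm:=\max_kd_k$. Each factor carries an arbitrary norm $\|\cdot\|$ with dual $\|\cdot\|_*$. For $\bl\succeq0$, let $\|\xi\|_\bl:=\sum_k\lambda_k\|\xi_k\|$. A function is \emph{$\bl$-Lipschitz} if it is $1$-Lipschitz for this seminorm.

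\textit{Probability theory:} Given a distribution $Q$, we denote by $Q^K:=\frac1K\sum_{l=1}^K\delta_{\zeta^l}$ the empirical distribution of $K$ independent draws from it. Let $\|X\|_{\psi_2}:=\inf\{t>0:\E e^{X^2/t^2}\le2\}$. Conditional expectations do not increase this norm. We use the following known facts.

\smallskip
\noindent(F1) If $X$ is a function of independent variables that changes by at most $c_k$ when the $k$th variable changes, then $\|X-\E X\|_{\psi_2}\le C(\sum_kc_k^2)^{1/2}$ \cite[Theorem 6.2]{BLM}. For arbitrary $X_1,\ldots,X_m$, we have $\|\max_j|X_j|\|_{\psi_2}\le C\sqrt{\ln(em)}\max_j\|X_j\|_{\psi_2}$ \cite[Lemma 2.2.2]{VW}.

\smallskip
\noindent(F2) Let $\mathcal F$ be a class of $Q$-centered functions with $\psi_2$ norm at most $R$, and let $\mathcal N(t)$ be its covering number at radius $t$ in this norm. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\sup_{F\in\mathcal F}|\E_{Q^K}F|\le\frac C{\sqrt K}\Big(R+\int_0^R\sqrt{\ln\mathcal N(t)}\,{\rm d}t+R\sqrt x\Big).
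\]
This is Dudley's inequality \cite[Proposition 2.6.1 and Theorem 8.1.6]{Ver}.

\smallskip
\noindent(F3) The pseudo-dimension of $\mathcal F$ is the largest $T$ for which some pairs $(z^i,y_i)$, $i\in[T]$, give all $2^T$ patterns $(\mathds 1_{\{F(z^i)>y_i\}})_{i\in[T]}$ as $F$ ranges over $\mathcal F$. If it is at most $p\ge1$ and the functions take values in $[-2,0]$, then $\sup_F|\E_{Q^K}F-\E_QF|\le C\sqrt{(p+\ln(1/\beta))/K}$ with probability at least $1-\beta$ \cite{LLS}.

\smallskip
\noindent(F4) Any $S\ge W$ polynomials of degree at most $r$ in $W$ real variables produce at most $(8erS/W)^W$ sign vectors in $\{-,0,+\}^S$. This is Warren's bound, in the form given in \cite{GJ}.

\smallskip
\noindent(F5) Let $\sigma$ be a vector of independent uniform signs. Then $\E|\langle\sigma,y\rangle|\ge\|y\|_2/\sqrt2$ \cite{Sz}, and $\E\max_{i\in[q]}\langle\sigma,y_i\rangle\le\sqrt{2\ln q}\max_i\|y_i\|_2$ \cite[Section 2.5]{BLM}. If $\|y_i-y_{i'}\|_2\ge a$ for $i\ne i'$ and $\|y_i\|_\infty\le b$, then $\E\max_{i\in[q]}\langle\sigma,y_i\rangle\ge c\min\{a\sqrt{\ln q},a^2/b\}$ \cite[Theorem 6.4.1]{Tal}.

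\smallskip
We apply (F2) and (F3) only to classes that are separable in the supremum norm, so the suprema are measurable.

\section{Problem formulation}\label{sec:problem}

\subsection{Structured optimal transport ambiguity sets}

The following assumption is in force throughout.

\begin{assumption}\label{as:product}
\longthmtitle{Independent components}
The domain is $\Xi=\Xi_1\times\cdots\times\Xi_n$ with closed sets $\Xi_k\subset\R^{d_k}$, and $Q=Q_1\otimes\cdots\otimes Q_n$ is a distribution on $\Xi$. The support of $Q_k$ has diameter at most $D_k\in(0,\infty)$. We write $\bD:=(D_1,\ldots,D_n)$.
\end{assumption}

The main example is the product empirical distribution, where each $Q_k$ is uniform on $N$ samples. Some results also use the next assumption.

\begin{assumption}\label{as:polytope}
\longthmtitle{Polytopic components}
Each $\Xi_k$ is a polytope with at most $\nu$ vertices and diameter at most $D_k$.
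\end{assumption}

For a distribution $R$ with bounded support in $\Xi$ and budgets $\be\succ0$, the MTH $\mathcal T_1(R,\be)$ consists of the second marginals of the distributions $\pi$ on $\Xi\times\Xi$ that have first marginal $R$ and satisfy $\int\|\zeta_k-\xi_k\|\,{\rm d}\pi(\zeta,\xi)\le\varepsilon_k$ for all $k\in[n]$. A \emph{loss} is an upper semicontinuous function $h:\Xi\to\R$ such that $|h|$ grows at most linearly. Its worst-case expectation and its envelopes are
\[
J(R,\be,h):=\sup_{P\in\mathcal T_1(R,\be)}\E_Ph,\qquad h_\bl(\zeta):=\sup_{\xi\in\Xi}\{h(\xi)-\|\xi-\zeta\|_\bl\}.
\]
The envelope $h_\bl$ is either identically $+\infty$ or $\bl$-Lipschitz, and it equals $h$ when $h$ is $\bl$-Lipschitz. By \cite[Theorem 6.4]{COB1} (see also \cite[Proposition 4.4]{COB2}),
\begin{equation}\label{eq:dual}
J(R,\be,h)=\inf_{\bl\succeq0}\{\langle\bl,\be\rangle+\E_Rh_\bl\}.
\end{equation}

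\subsection{Surrogate reference distributions}

We look for a center with few atoms that can replace $Q$ at the price of slightly larger budgets.

\begin{dfn}\label{dfn:surrogate}
\longthmtitle{Surrogate}
A finitely supported distribution $\wQ$ on $\Xi$ is a \emph{$\delta$-surrogate} of $Q$ for a class of losses $\mathcal H$ if, for all $h\in\mathcal H$ and $\be\succ0$,
\[
J(Q,\be,h)\le J(\wQ,\be+\delta\bD,h)\quad\text{and}\quad J(\wQ,\be,h)\le J(Q,\be+\delta\bD,h).
\]
\end{dfn}

A $\delta$-surrogate satisfies
\begin{equation}\label{eq:sandwich}
J(Q,\be,h)\le J(\wQ,\be+\delta\bD,h)\le J(Q,\be+2\delta\bD,h)
\end{equation}
for all $h\in\mathcal H$ and $\be\succ0$. The first inequality preserves the cost certificates of the original MTH, and the second limits the added conservativeness. Conversely, \eqref{eq:sandwich} makes $\wQ$ a $2\delta$-surrogate, because $J$ is monotone in the budgets. Since \eqref{eq:sandwich} is uniform, the loss and the budgets may be chosen after $\wQ$ is known. This is what happens when one optimizes over decisions or solves a sequence of problems with the same center.

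We consider three classes of losses.
\begin{itemize}
\item $\mathcal A_m$ consists of the maxima of $m$ affine functions.
\item $\mathcal S_m\supset\mathcal A_m$ consists of the functions $\max_{j\in[m]}\sum_{k=1}^nh_{jk}(\xi_k)$, where the $h_{jk}$ are continuous and of at most linear growth.
\item $\mathcal L_{m,r}$ consists of the functions $\max_{j\in[m]}\min_{i\in[r]}\{\langle a_{ji},\xi\rangle+b_{ji}\}$ and of the indicators of unions of $m$ polyhedra with at most $r$ inequalities each.
\end{itemize}
No bounds are imposed on the coefficients.

\section{Surrogates: fundamental properties}\label{sec:basic}

We first remove the budgets from Definition~\ref{dfn:surrogate}.

\begin{prop}\label{prop:char}
\longthmtitle{Dual characterization}
A finitely supported $\wQ$ is a $\delta$-surrogate of $Q$ for $\mathcal H$ if and only if
\begin{equation}\label{eq:char}
|\E_{\wQ}h_\bl-\E_Qh_\bl|\le\delta\langle\bl,\bD\rangle
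\end{equation}
for all $h\in\mathcal H$ and $\bl\succeq0$ for which $h_\bl$ is finite. It suffices to check \eqref{eq:char} for $\bl\succ0$.
\end{prop}

\begin{proof}
As $h_\bl$ is nonincreasing in $\bl$, the infimum in \eqref{eq:dual} can be restricted to $\bl\succ0$. Inserting \eqref{eq:char} then gives both inequalities of Definition~\ref{dfn:surrogate}.

Conversely, let $h_\bl$ be finite and $\gamma>0$. By continuity in $\zeta$ and compactness of the support of $Q$, there is a Borel map $T$ with finitely many values in $\Xi$ such that $h(T\zeta)-\|T\zeta-\zeta\|_\bl\ge h_\bl(\zeta)-\gamma$ on that support. With $\varepsilon_k:=\E_Q\|(T\zeta)_k-\zeta_k\|+\gamma$, we get
\begin{align*}
\E_Qh_\bl+\langle\bl,\be\rangle-\gamma(1+\langle\bl,\bm1\rangle)&\le J(Q,\be,h)\le J(\wQ,\be+\delta\bD,h)\\
&\le\langle\bl,\be+\delta\bD\rangle+\E_{\wQ}h_\bl.
\end{align*}
Cancel $\langle\bl,\be\rangle$ and let $\gamma\to0$. Exchanging $Q$ and $\wQ$ gives the other half of \eqref{eq:char}.
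\end{proof}

The envelopes of losses in $\mathcal S_m$ are again maxima of separable functions. We control them under the following condition on their summands.

\begin{assumption}\label{as:classes}
\longthmtitle{Component classes}
For each $k$, $\mathcal U_k$ is a nonempty set of Borel functions $u$ on the support of $Q_k$ such that $\E_{Q_k}u=0$, $\|u\|_\infty\le1$, and $\theta u\in\mathcal U_k$ for all $\theta\in[0,1]$. For every $\eta\in(0,1]$, the set $\mathcal U_k$ contains an $\eta$-net for the supremum norm with at most $e^{H(\eta)}$ elements. Here $H(\eta)\ge\ln(e/\eta)$ and $\eta\mapsto\eta H(\eta)$ is nondecreasing.
\end{assumption}

\begin{thm}\label{thm:deviation}
\longthmtitle{Uniform deviation under a product measure}
Let Assumption~\ref{as:classes} hold, and let $\mathcal F$ consist of all functions
\[
F(\zeta)=\max_{j\in[m]}\Big\{b_j+\sum_{k=1}^nw_ku_{jk}(\zeta_k)\Big\}
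\]
with $b_j\in\R$, $u_{jk}\in\mathcal U_k$, $w_k\ge0$, and $\sum_kw_k=1$. Let $\delta,\beta\in(0,1)$ and
\begin{equation}\label{eq:mu}
\mu:=\min\big\{1/\delta,\sqrt{\ln(em)}\big\}.
\end{equation}
If $K\ge C\delta^{-2}\big(mH(1/\mu)+\ln(2n/\beta)\big)$, then $\sup_{F\in\mathcal F}|\E_{Q^K}F-\E_QF|\le\delta$ with probability at least $1-\beta$.
\end{thm}

The proof, given in the Appendix, sorts the components by weight and groups them into blocks of sizes $1,2,4,\ldots$, as is customary in chaining over sparse vectors. It then expands $F$ as a martingale along these blocks. Freezing the later blocks only changes the offsets $b_j$. Hence the $s$th increment is a mixture of increments of functions that involve fewer than $2^{s+1}$ components. The complexity of these functions grows like $2^s$, and concentration within the $s$th block compensates exactly for this growth.

\section{Reduced reformulations for DRO problems associated with MTHs}\label{sec:DRO}

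We now state the main result. Note that a draw from $Q$ is obtained by drawing each component separately, so $Q^K$ is built without listing the atoms of $Q$.

\begin{thm}\label{thm:main}
\longthmtitle{Surrogates with logarithmically many atoms}
Let $\delta,\beta\in(0,1)$, let $\mu$ be given by \eqref{eq:mu}, and consider any of the following cases:

\noindent(i) $\mathcal H=\mathcal A_m$ and $\kappa:=\dm\ln(e\nu\mu)$, where either Assumption~\ref{as:polytope} holds, or $\Xi=\R^d$ and $\nu:=1$.

\noindent(ii) $\mathcal H=\mathcal S_m$, all components are scalar, and $\kappa:=\mu$.

\noindent(iii) $\mathcal H=\mathcal S_m$, each $Q_k$ has at most $N$ atoms, and $\kappa:=N\ln(e\mu)$.

\noindent If
\begin{equation}\label{eq:K}
K\ge C\,\frac{\kappa m+\ln(2n/\beta)}{\delta^2},
\end{equation}
then $Q^K$ is a $\delta$-surrogate of $Q$ for $\mathcal H$ with probability at least $1-\beta$.
\end{thm}

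The proof is in the Appendix. In case (i) it yields the following program.

\begin{corollary}\label{cor:program}
\longthmtitle{Reduced program for piecewise affine losses}
Let Assumption~\ref{as:polytope} hold, write $\Xi=\{\xi:A\xi\preceq y\}$, and draw $\zeta^1,\ldots,\zeta^K$ independently from $Q$, with $K$ as in Theorem~\ref{thm:main}(i). With probability at least $1-\beta$, the following holds for all $\be\succ0$ and all $h=\max_{j\in[m]}\{\langle a_j,\cdot\rangle+b_j\}$. The value $\widehat J$ of
\begin{equation}\label{eq:program}
\begin{aligned}
\inf_{\bl,\,s_l,\,\gamma_{lj}\succeq0}\;&\langle\bl,\be+\delta\bD\rangle+\frac1K\sum_{l=1}^Ks_l\\
{\rm s.t.}\quad&b_j+\langle a_j,\zeta^l\rangle+\langle\gamma_{lj},y-A\zeta^l\rangle\le s_l&&l\in[K],\ j\in[m]\\
&\|{\rm pr}_k(A^\top\gamma_{lj}-a_j)\|_*\le\lambda_k&&l\in[K],\ j\in[m],\ k\in[n]
\end{aligned}
\end{equation}
lies between $J(Q,\be,h)$ and $J(Q,\be+2\delta\bD,h)$. If $2\delta\bD\preceq\theta\be$ for some $\theta>0$, then
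\begin{equation}\label{eq:relative}
0\le\widehat J-J(Q,\be,h)\le\theta\big(J(Q,\be,h)-\E_Qh\big).
\end{equation}
\end{corollary}

\begin{proof}
By \cite[Proposition 5.2(i)]{COB2}, $\widehat J=J(Q^K,\be+\delta\bD,h)$, so the first claim is \eqref{eq:sandwich}. Since $h_\bl\ge h$,
\[
\langle\bl,(1+\theta)\be\rangle+\E_Qh_\bl\le(1+\theta)\big(\langle\bl,\be\rangle+\E_Qh_\bl\big)-\theta\,\E_Qh.
\]
Minimizing over $\bl$ and using $\widehat J\le J(Q,(1+\theta)\be,h)$ gives \eqref{eq:relative}.
\end{proof}

If the cost $f(x,\cdot)$ belongs to $\mathcal H$ for every decision $x$, then \eqref{eq:sandwich} is preserved when we minimize over $x$. The number of atoms does not depend on the dimension of $x$ or on how $f$ varies with $x$.

\begin{rem}
\longthmtitle{Data-driven guarantees}
Let $Q$ be the product empirical distribution, and suppose that $\mathcal T_1(Q,\be)$ contains the true distribution $P_\xi$ with probability $1-\beta_0$. Apply Theorem~\ref{thm:main} conditionally on the data. With probability at least $1-\beta_0-\beta$, we then have $\E_{P_\xi}h\le J(Q^K,\be+\delta\bD,h)$ for all $h\in\mathcal H$. If $\varepsilon_k\ge D_k/\sqrt N$ and $\theta\le1$, the choice $\delta=\theta/(2\sqrt N)$ gives \eqref{eq:relative} with $O(\theta^{-2}N(\kappa m+\ln(2n/\beta)))$ atoms in place of $N^n$. The reduced MTH need not contain $P_\xi$. What it retains is the cost bound for every loss in the class.

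The theorem also applies with $Q=P_\xi$. Thus, if $K=N$ satisfies \eqref{eq:K}, the MTH around the ordinary empirical distribution of $N$ joint samples gives such cost bounds for any budgets $\be\succ\delta\bD$.
\end{rem}

\section{Uncertainty quantification using surrogates}\label{sec:UQ}

The class $\mathcal L_{m,r}$ covers the losses of \cite[Proposition 5.2(ii) and Theorem 6.1]{COB2}. Their pieces are not separable, and Theorem~\ref{thm:deviation} does not apply. A counting argument, given in the Appendix, still yields a nearly linear bound.

\begin{thm}\label{thm:polyhedral}
\longthmtitle{Surrogates for polyhedral losses}
Let Assumption~\ref{as:polytope} hold and $\delta,\beta\in(0,1)$. If
\[
K\ge C\,\frac{mr^2d\,\dm\ln(2mrd\nu/\delta)+\ln(1/\beta)}{\delta^2},
\]
then $Q^K$ is a $\delta$-surrogate of $Q$ for $\mathcal L_{m,r}$ with probability at least $1-\beta$.
\end{thm}

On this event, the program of \cite[Theorem 6.1]{COB2} with center $Q^K$ and budgets $\be+\delta\bD$ returns a value between the worst-case probabilities over $\mathcal T_1(Q,\be)$ and $\mathcal T_1(Q,\be+2\delta\bD)$. There is no additive error in the probability, so the bound stays informative for rare events.

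\section{Distributionally robust chance-constrained problems}\label{sec:CC}

Consider constraint functions with $f_i(x,\cdot)\in\mathcal A_m$ for all $x\in\mathcal X$ and $i\in[I]$, and levels $\alpha_i\in(0,1)$. Define
\begin{align*}
X_{\rm CVaR}(R,\be)&:=\Big\{x\in\mathcal X:\inf_{\tau\in\R}\big\{J\big(R,\be,(f_i(x,\cdot)+\tau)_+\big)-\tau\alpha_i\big\}\le0,\ i\in[I]\Big\},\\
X_{\rm CC}(R,\be)&:=\Big\{x\in\mathcal X:\sup_{P\in\mathcal T_1(R,\be)}P(f_i(x,\xi)>0)\le\alpha_i,\ i\in[I]\Big\}.
\end{align*}
The first set is the one reformulated in \cite[Lemma 7.1 and Corollary 7.5]{COB2}. The second imposes the robust chance constraints themselves.

\begin{corollary}\label{cor:CC}
\longthmtitle{Feasible sets of the reduced problems}
Let $\wQ$ be a $\delta$-surrogate of $Q$ for $\mathcal A_{m+1}$ and let $\be\succ0$. Then:

\noindent(i) $X_{\rm CVaR}(Q,\be+2\delta\bD)\subset X_{\rm CVaR}(\wQ,\be+\delta\bD)\subset X_{\rm CVaR}(Q,\be)$.

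\noindent(ii) If $\Xi=\R^d$, then $X_{\rm CC}(Q,\be+4\delta\bD)\subset X_{\rm CC}(\wQ,\be+2\delta\bD)\subset X_{\rm CC}(Q,\be)$.
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:sandwich}, because $(f_i(x,\cdot)+\tau)_+\in\mathcal A_{m+1}$.

For (ii), let $h=\mathds 1_{\{g\ge0\}}$ with $g\in\mathcal A_m$, and let $\bl\succ0$. A constant piece of $g$ either makes $h$ constant or can be deleted. We may therefore rescale each piece so that its slope has norm one in the dual of $\|\cdot\|_\bl$. The $\|\cdot\|_\bl$-distance from $\zeta$ to $\{g\ge0\}$ is then $(-g(\zeta))_+$, so $h_\bl=(1+g)_+-g_+$. Both terms are $\bl$-Lipschitz members of $\mathcal A_{m+1}$. By Proposition~\ref{prop:char}, $\wQ$ is a $2\delta$-surrogate for all such $h$. Finally, $P(f>0)=\sup_{\gamma>0}P(f-\gamma\ge0)$, and this supremum commutes with the one over $P$.
\end{proof}

In particular, the number of atoms depends neither on the number $I$ of constraints nor on their levels.

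\section{Lower bounds on the number of atoms}\label{sec:lower}

The next result applies to all centers, whatever their atoms and weights. It uses a product empirical distribution with only two points per component. The proof is in the Appendix.

\begin{thm}\label{thm:lower}
\longthmtitle{Logarithmic, linear, and exponential regimes}
There are absolute constants $c,\delta_0>0$ with the following property. Let $\Xi=[-1,1]^n$ with scalar components, let $Q$ be uniform on $\{-1,1\}^n$, and let $D_k=2$. Suppose that $\delta\in(0,\delta_0]$ and that $\wQ$ is a $\delta$-surrogate of $Q$ for $\mathcal H$ with $K$ atoms.

\noindent(i) If $\mathcal H=\mathcal A_m$, $m\ge2$, and $n\ge\delta^{-4}\ln(2m)$, then $K\ge c\,\delta^{-2}(m+\ln n)$.

\noindent(ii) If $\mathcal H$ consists of the indicators in $\mathcal L_{m,r}$ and $\min\{n,r\}\ge6\delta^{-2}\ln(2mn)$, then $K\ge c\,\delta^{-2}mn$.

\noindent(iii) If $\mathcal H$ consists of all concave Lipschitz functions, then $K\ge e^{(1-2\delta)^2n/2}$.
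\end{thm}

For this instance and $\beta=1/2$, Theorem~\ref{thm:main}(i) matches part (i) up to a factor $C\ln(e\mu)$. This factor is bounded when either $m$ or $\delta$ is fixed, and it is always $O(\ln\ln m)$. For fixed $\delta$ and $r=\lceil6\delta^{-2}\ln(2mn)\rceil$, Theorem~\ref{thm:polyhedral} and part (ii) show that the optimal size is $mn$ up to logarithmic factors. Part (iii) shows that no small center serves all the losses of \cite[Proposition 5.1]{COB2}, even with a single piece.

\begin{rem}
\longthmtitle{Comparison with clustering}
To enlarge the budgets by only $\delta\bD$, the method of \cite[Proposition 8.1]{COB2} needs a transport plan between $Q$ and $\wQ$ whose cost in each component $k$ is at most $\delta D_k$. Such a plan implies \eqref{eq:char} for every loss. By part (iii), every clustering of this instance then has at least $e^{(1-2\delta)^2n/2}$ atoms. For fixed $m$, Theorem~\ref{thm:main} achieves the same enlargement with $O(\delta^{-2}\ln n)$ atoms.
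\end{rem}

\section{Conclusion}

For maxima of affine or separable functions, the $N^n$ atoms in the reformulations of DRO problems over MTHs can be replaced by a number that is logarithmic in $n$, at the price of a small enlargement of the budgets. General polyhedral losses need a number of atoms that is linear in $n$ up to logarithms, and general concave losses need exponentially many.

Our results concern transport costs of order one on product domains. The construction is randomized, and we have not optimized the constants or tested it numerically. It remains open whether the factor $\ln\ln m$ can be removed, what the correct dependence on $r$ is in Theorem~\ref{thm:polyhedral}, and whether surrogates of the same size can be constructed deterministically in polynomial time.

\appendix

\section{Technical proofs}

\subsection{Proofs from Section~\ref{sec:basic}}

The monotonicity in Assumption~\ref{as:classes} will be used in the form
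\begin{equation}\label{eq:H}
H(\theta\eta)\le H(\eta)/\theta\qquad\text{for }\theta,\eta\in(0,1].
\end{equation}
Fix an integer $s\ge0$ and disjoint sets $B_0,\ldots,B_s\subset[n]$ with $|B_i|=2^i$. Let $\mathcal G(B_0,\ldots,B_s)$ consist of the functions
\begin{equation}\label{eq:G}
G(\zeta)=\max_{j\in[m]}\Big\{b_j+\sum_{i=0}^s2^{5(s-i)/4}\sum_{k\in B_i}u_{jk}(\zeta_k)\Big\},\qquad b_j\in\R,\ u_{jk}\in\mathcal U_k.
\end{equation}
Put $\Delta G:=G-\E_{B_s}G$, where $\E_{B_s}$ integrates out the components in $B_s$ under $Q$. Then $\E_Q\Delta G=0$.

\begin{lemma}\label{lem:block}
\longthmtitle{Deviation of one block}
Let $\gamma\in(0,1]$, $x>0$, and $\eta_\gamma:=\max\{\gamma,(\ln(em))^{-1/2}\}$. With probability at least $1-2e^{-x}$,
\[
\sup_{G\in\mathcal G(B_0,\ldots,B_s)}|\E_{Q^K}\Delta G|\le C2^s\bigg(\gamma+\sqrt{\frac{mH(\eta_\gamma)+2^{-s}x}K}\bigg).
\]
\end{lemma}

\begin{proof}
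Each component in $B_s$ changes $G$ by at most $2$. Applying (F1) conditionally on the other components gives
\begin{equation}\label{eq:radius}
\|\Delta G\|_{\psi_2}\le C2^{s/2}.
\end{equation}

Next we construct nets. The double sums in \eqref{eq:G} are bounded in absolute value by $S:=C2^{5s/4}$. Adding a constant to $G$ does not change $\Delta G$, so we may assume $\max_jb_j=0$. Then $G\ge-S$, and raising any $b_j<-2S$ to $-2S$ leaves $G$ unchanged. Hence we may assume $b_j\in[-2S,0]$.

Given $\eta\in(0,1]$, form $G'$ by rounding each $b_j$ to a multiple of $\eta$ and replacing each $u_{jk}$, $k\in B_i$, by a nearest element of an $\eta2^{-7(s-i)/8}$-net of $\mathcal U_k$. By \eqref{eq:H} and $H(\eta)\ge\ln(e/\eta)$, the logarithm of the number of possible functions $G'$ is at most
\begin{equation}\label{eq:entropy}
m\ln(2+2S/\eta)+m\sum_{i=0}^s2^i\,2^{7(s-i)/8}H(\eta)\le Cm2^sH(\eta).
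\end{equation}
We have $|G-G'|\le\eta+\max_j|Y_j|$, where $Y_j$ is the change in the $j$th double sum. It is a sum of independent centered terms, and the $2^i$ terms from $B_i$ are bounded by $\eta2^{3(s-i)/8}$. These bounds and their squares add up to
\[
\eta2^s\sum_{i=0}^s2^{-5(s-i)/8}\le C\eta2^s\quad\text{and}\quad\eta^22^s\sum_{i=0}^s2^{-(s-i)/4}\le C\eta^22^s,
\]
respectively. The operator $\Delta$ at most doubles the supremum norm and the $\psi_2$ norm, so (F1) gives
\begin{equation}\label{eq:errors}
\|\Delta G-\Delta G'\|_\infty\le C\eta2^s,\qquad\|\Delta G-\Delta G'\|_{\psi_2}\le C\eta\sqrt{2^s\ln(em)}.
\end{equation}

If $\eta_\gamma=\gamma$, take $\eta=\gamma$ and apply (F2) to the finite set of functions $\Delta G'$. The claim follows from \eqref{eq:radius}, \eqref{eq:entropy}, and the first bound in \eqref{eq:errors}.

Otherwise, take $\eta=\theta\eta_\gamma$ with $\theta\in(0,1]$. By the second bound in \eqref{eq:errors}, the functions $\Delta G'$ form a net of $\psi_2$ radius $C\theta2^{s/2}$. By \eqref{eq:entropy} and \eqref{eq:H}, the logarithm of its size is at most $Cm2^sH(\eta_\gamma)/\theta$. The integral in (F2) for the class of all $\Delta G$ is therefore at most
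\[
C2^{s/2}\sqrt{m2^sH(\eta_\gamma)}\int_0^1\theta^{-1/2}\,{\rm d}\theta\le C2^s\sqrt{mH(\eta_\gamma)}.
\]
Together with \eqref{eq:radius}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deviation}]
By adding dummy components with $\mathcal U_k=\{0\}$, we may assume that $n=2^{L+1}-1$. This at most doubles $n$. Fix $\gamma\in(0,1]$. For each $s\in\{0,\ldots,L\}$ there are at most $n^{2^{s+1}}$ tuples $(B_0,\ldots,B_s)$. Apply Lemma~\ref{lem:block} to each of them with $x=2^{s+1}\ln(2n/\beta)$. The total failure probability is at most $2\sum_{s\ge0}(\beta/2)^{2^{s+1}}\le\beta$. Outside the failure event, for all $s$, all tuples, and all $G\in\mathcal G(B_0,\ldots,B_s)$,
\begin{equation}\label{eq:event}
|\E_{Q^K}\Delta G|\le C2^s\rho,\qquad\rho:=\gamma+\sqrt{\frac{mH(\eta_\gamma)+\ln(2n/\beta)}K}.
\end{equation}
The rest of the argument is deterministic.

Let $F\in\mathcal F$ and sort its weights as $w_{(1)}\ge\cdots\ge w_{(n)}$. Let $B_s$ contain the indices of ranks $2^s,\ldots,2^{s+1}-1$, and let $v_s:=w_{(2^s)}$ be the largest weight in $B_s$. For $s\ge1$ we have $2^{s-1}v_s\le\sum_{2^{s-1}<k\le2^s}w_{(k)}$, so $\sum_s2^sv_s\le2$. Define $\omega_s:=\sum_{i=0}^s2^{-5(s-i)/4}v_i>0$. Then
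\begin{equation}\label{eq:omega}
\frac{w_k}{\omega_s}\le2^{5(s-i)/4}\quad(k\in B_i,\ i\le s),\qquad\sum_{s=0}^L2^s\omega_s\le\sum_{i=0}^L2^iv_i\sum_{q\ge0}2^{-q/4}\le C.
\end{equation}

Let $F_s$ be obtained from $F$ by integrating out the components in $B_{s+1}\cup\cdots\cup B_L$, so that $F_L=F$ and $F_{-1}=\E_QF$. For $s\ge0$, let $G^z$ be the function $F/\omega_s$ with these components frozen at the value $z$. The frozen terms become part of the offsets $b_j$. By \eqref{eq:omega}, and since $\mathcal U_k$ is closed under multiplication by $[0,1]$, we have $G^z\in\mathcal G(B_0,\ldots,B_s)$. As $Q$ is a product measure, Fubini's theorem gives
\[
F_s-F_{s-1}=\omega_s\int\Delta G^z\,{\rm d}Q_{>s}(z),
\]
where $Q_{>s}$ is the law of the frozen components. The bound \eqref{eq:event} holds for every $z$. Hence
\[
|\E_{Q^K}F-\E_QF|\le\sum_{s=0}^L|\E_{Q^K}(F_s-F_{s-1})|\le C\rho\sum_{s=0}^L2^s\omega_s\le C_1\rho
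\]
for an absolute constant $C_1\ge1$. Choose $\gamma:=\delta/(2C_1)$. Then $1/(2C_1\mu)\le\eta_\gamma\le1/\mu$, so $H(\eta_\gamma)\le2C_1H(1/\mu)$ by \eqref{eq:H}. The assumption on $K$, with a large enough constant, gives $C_1\rho\le\delta$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:DRO}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=\max_j\sum_kh_{jk}\in\mathcal H$, with affine $h_{jk}$ in case (i), and let $\bl\succ0$ be such that $h_\bl$ is finite. Since $\Xi$ is a product,
\[
h_\bl(\zeta)=\max_{j\in[m]}\sum_{k=1}^n\lambda_k\phi_{jk}(\zeta_k),\qquad\phi_{jk}(z):=\sup_{y\in\Xi_k}\{h_{jk}(y)/\lambda_k-\|y-z\|\}.
\]
Each $\phi_{jk}$ is finite and $1$-Lipschitz. Let $\Phi_k$ be the set of all functions that arise in this way, restricted to the support of $Q_k$, and let
\[
\mathcal U_k:=\{\theta(\phi-\E_{Q_k}\phi)/D_k:\phi\in\Phi_k,\ \theta\in[0,1]\}.
\]
These functions are centered and bounded by one. On the support of $Q$, the function $h_\bl/\langle\bl,\bD\rangle$ belongs to the class $\mathcal F$ of Theorem~\ref{thm:deviation}, with $w_k=\lambda_kD_k/\langle\bl,\bD\rangle$. By that theorem and Proposition~\ref{prop:char}, it remains to verify Assumption~\ref{as:classes} with
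\[
\text{(i) }H(\eta)=C\dm\ln(e\nu/\eta),\qquad\text{(ii) }H(\eta)=C/\eta,\qquad\text{(iii) }H(\eta)=CN\ln(e/\eta).
\]
These functions have the required lower bound and monotonicity, and $H(1/\mu)=C\kappa$. It suffices to cover $\Phi_k$, up to additive constants, to accuracy $\eta D_k$ with $e^{H(\eta)}$ functions. Centering, discretizing $\theta$, and moving the net into $\mathcal U_k$ only change the constant $C$.

In case (ii), extend the functions to $1$-Lipschitz functions on an interval of diameter $D_k$ and let them vanish at its left endpoint. Round their values on a grid of mesh $\eta D_k/4$ to multiples of that mesh. Successive rounded values differ by a bounded number of steps, which leaves $e^{C/\eta}$ possibilities. In case (iii), use a grid in the cube $[-D_k,D_k]^N$.

In case (i), each $\phi\in\Phi_k$ equals, up to a constant, $\phi_a(z):=\sup_{y\in\Xi_k}\{\langle a,y\rangle-\|y-z\|\}$ for some $a\in\R^{d_k}$. If $\Xi_k=\R^{d_k}$, finiteness forces $\|a\|_*\le1$ and $\phi_a=\langle a,\cdot\rangle$. An $\eta$-net of the dual unit ball, with at most $(3/\eta)^{d_k}$ points, gives the cover.

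Now let $\Xi_k$ be a polytope with vertices $e_i$. Put $t:=\max_i\langle a,e_i\rangle$ and $g_i:=\langle a,e_i\rangle-t\le0$. With $p$ ranging over probability vectors,
\[
\phi_a(z)-t=\max_p\Big\{\sum_ip_ig_i-\Big\|\sum_ip_ie_i-z\Big\|\Big\}.
\]
Moving mass from an index with $g_i\le-D_k$ to one with $g_i=0$ never decreases the objective. The maximum is thus unchanged when each $g_i$ is replaced by $\max\{g_i,-D_k\}$. It is also $1$-Lipschitz in $(g_i)$ for the supremum norm. Hence $\phi_a-t$ is determined to accuracy $\eta D_k$ by the signs of
\[
\langle a,e_i\rangle-t+q\eta D_k,\qquad\text{for all $i$ and }q=0,\ldots,\lceil1/\eta\rceil.
\]
These are at most $3\nu/\eta$ affine functions of $(a,t)\in\R^{d_k+1}$. They have at most $(C\nu/\eta)^{d_k+1}$ sign vectors, which completes the proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:UQ}}

\begin{proof}[Proof of Theorem~\ref{thm:polyhedral}]
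We verify \eqref{eq:char} in three steps.

\emph{Step 1: Reduction to continuous losses.} The indicator $h$ of the set $\bigcup_j\{\xi:\langle a_{ji},\xi\rangle+b_{ji}\ge0,\ i\in[r]\}$ is the decreasing limit, as $t\to\infty$, of
\[
h^t(\xi):=\max\Big\{0,\max_j\min\big\{1,\,1+t\min_i(\langle a_{ji},\xi\rangle+b_{ji})\big\}\Big\}.
\]
The maxima of a decreasing family of continuous functions on a compact set converge to the maximum of the limit. Hence $h^t_\bl\downarrow h_\bl$, and \eqref{eq:char} passes to the limit by bounded convergence. After increasing $m$ and $r$ by one, it suffices to treat $h=\max_jh_j$, where $h_j(\xi)$ is the smallest entry of $b_j+\sum_kA_{jk}\xi_k\in\R^r$. By scaling and shifting, we may assume $\langle\bl,\bD\rangle=1$ and $\max_\Xi h=0$. Then $-1\le h_\bl\le0$ on $\Xi$.

\emph{Step 2: Discretization.} Let $q:=\lceil4\dm/\delta\rceil$. Let $V_k$ be the set of convex combinations of $d_k+1$ vertices of $\Xi_k$, not necessarily distinct, whose weights are multiples of $1/q$. Then $|V_k|\le V:=\nu^{\dm+1}(q+1)^{\dm}$.

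By Carath\'eodory's theorem, each $y\in\Xi_k$ has the form $y=e_{d_k}+\sum_{i=0}^{d_k-1}t_i(e_i-e_{i+1})$ with vertices $e_i$ and $0\le t_0\le\cdots\le t_{d_k-1}\le1$. Replace every $t_i$ by $\lfloor qt_i+U\rfloor/q$, with a common $U$ that is uniform on $[0,1)$. This gives a random point of $V_k$ with mean $y$, at distance at most $\delta D_k/4$ from $y$. With $p_k$ ranging over distributions on $V_k$, define
\[
\widetilde h_\bl(\zeta):=\max_j\max_{p_1,\ldots,p_n}\Big\{h_j(\E_{p_1}v,\ldots,\E_{p_n}v)-\sum_k\lambda_k\E_{p_k}\|v-\zeta_k\|\Big\}.
\]
Jensen's inequality and the rounding give $\widetilde h_\bl\le h_\bl\le\widetilde h_\bl+\delta/4$. By (F3), it is enough to show that the functions $\widetilde h_\bl$ have pseudo-dimension at most $Cmr^2d\,\dm\ln(2mrd\nu/\delta)$.

\emph{Step 3: Counting.} Let $\Theta$ be the probability simplex in $\R^r$. The minimax theorem gives
\begin{equation}\label{eq:minimax}
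\widetilde h_\bl(\zeta)=\max_j\min_{\theta\in\Theta}\Big\{\langle\theta,b_j\rangle+\sum_k\max_{v\in V_k}\langle\theta,g_{jkv}\rangle\Big\},
\end{equation}
where $g_{jkv}:=A_{jk}v-\lambda_k\|v-\zeta_k\|\bm1$. For fixed $\zeta$, these vectors are linear in the $W:=mr(d+1)+n$ parameters $(A,b,\bl)$.

Fix $\zeta$, $j$, and a threshold $y\in\R$. Form the list consisting of $\bm1$, the $r$ unit vectors, and all differences $g_{jkv}-g_{jkv'}$. It has at most $L:=r+1+nV^2$ members. Each choice of the inner maximizers in \eqref{eq:minimax} defines a polytope in $\Theta$ on which the objective is linear. The minimum is therefore attained at a vertex of one of these polytopes. Such a vertex solves $\langle\theta,\bm1\rangle=1$ and $\langle\theta,g_1\rangle=\cdots=\langle\theta,g_{r-1}\rangle=0$ for some linearly independent members $\bm1,g_1,\ldots,g_{r-1}$ of the list. Call any solution of this form a candidate. By Cramer's rule, it satisfies
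\begin{equation}\label{eq:cramer}
\langle\theta,g\rangle=\frac{\det(g,g_1,\ldots,g_{r-1})}{\det(\bm1,g_1,\ldots,g_{r-1})}\qquad\text{for all }g\in\R^r.
\end{equation}
Consider the signs of the at most $L^r$ determinants formed from the list. They determine which candidates exist, which of them lie in $\Theta$, and a choice of maximizers $v_k$ at each candidate. Once these signs are fixed, the comparison of the objective with $y$ at a candidate depends on the sign of one further determinant, namely the numerator of \eqref{eq:cramer} with $g=b_j+\sum_kg_{jkv_k}-y\bm1$. All these determinants have degree at most $r$ in the parameters.

Now suppose that $T\ge W$ pairs $(\zeta,y)$ give all $2^T$ patterns. Each of the two rounds involves at most $TmL^r$ polynomials. Applying (F4) to the first round, and then to the second for each outcome of the first, yields $2^T\le(8ermL^rT/W)^{2W}$. Hence $T\le CWr\ln(2mL)$. Since $W\le3mrd$ and $\ln(2mL)\le C\dm\ln(2mrd\nu/\delta)$, this is the required bound.
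\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}

We work in the setting of Theorem~\ref{thm:lower}, write $\wQ=\sum_{l=1}^K\vartheta_l\delta_{z^l}$, and take $\delta_0\le1/12$. By Proposition~\ref{prop:char},
\begin{equation}\label{eq:test}
|\E_{\wQ}h_\bl-\E_Qh_\bl|\le2\delta\sum_k\lambda_k\qquad\text{for all }h\in\mathcal H,\ \bl\succeq0.
\end{equation}
Let $\xi_{[t]}$ denote the first $t$ coordinates of $\xi$. We will also use that
\begin{equation}\label{eq:l1}
\|y-z\|_1=t-\langle y,z\rangle\qquad\text{for }y\in\{-1,1\}^t,\ z\in[-1,1]^t.
\end{equation}

\begin{lemma}\label{lem:fit}
\longthmtitle{Fitting the atoms}
Let $q\ge1$ and $t$ be integers with $2\delta^{-2}\ln(2q)\le t\le n$. Suppose that $\E_{\wQ}|\xi_k|\ge1/2$ for all $k\in[t]$, and that $\E_{\wQ}g\le\E_Qg+2\delta$ for every function
\begin{equation}\label{eq:g}
g(\xi)=\frac1t\max_{j\in[q]}|\langle v_j,\xi_{[t]}\rangle|,\qquad v_j\in\{-1,1\}^t.
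\end{equation}
Then $K\ge q/(144\delta^2)$.
\end{lemma}

\begin{proof}
Partition $[K]$ into sets $I_1,\ldots,I_q$, possibly empty, of size at most $b:=\lceil K/q\rceil$. Given signs $\sigma_l$, let $v_j$ be a sign vector of $y_j:=\sum_{l\in I_j}\sigma_l\vartheta_lz^l_{[t]}$. Then $\E_{\wQ}g\ge\frac1t\sum_j\|y_j\|_1$. By (F5) and the Cauchy--Schwarz inequality, the average of the right-hand side over the signs is at least
\[
\frac1{t\sqrt{2b}}\sum_{k=1}^t\sum_{l=1}^K\vartheta_l|z_k^l|\ge\frac1{\sqrt{8b}}.
\]
On the other hand, $\E_Qg\le\sqrt{2\ln(2q)/t}\le\delta$ by (F5). Thus $(8b)^{-1/2}\le3\delta$, which gives $b\ge1/(72\delta^2)\ge2$. Hence $K/q\ge b-1\ge b/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Recall that $h_\bl=h$ for $\bl$-Lipschitz $h$. Applying \eqref{eq:test} to $|\xi_k|$ and to $|\xi_k-\xi_{k'}|$, $k\ne k'$, gives
\begin{equation}\label{eq:separated}
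\E_{\wQ}|\xi_k|\ge1-2\delta\ge\tfrac12,\qquad\E_{\wQ}|\xi_k-\xi_{k'}|\ge1-4\delta\ge\tfrac12.
\end{equation}
For $t=n$ and $q=\lfloor m/2\rfloor$, the functions \eqref{eq:g} belong to $\mathcal A_m$ and are $\bl$-Lipschitz with $\lambda_k=1/n$. Lemma~\ref{lem:fit} then gives $K\ge cm/\delta^2$.

To obtain the term $\ln n$, split each atom into $\lceil K\vartheta_l\rceil$ copies of equal mass. We now have at most $2K$ atoms, again denoted by $z^l$, with masses $\vartheta_l\le1/K$. The vectors $y_k:=(\vartheta_lz_k^l)_l$ satisfy $\|y_k\|_\infty\le1/K$. By \eqref{eq:separated}, they also satisfy $\|y_k-y_{k'}\|_2\ge(8K)^{-1/2}$ for $k\ne k'$.

Let $t:=\lceil\delta^{-2}\rceil\le2\sqrt n$ and choose $t$ disjoint groups of $\lfloor n/t\rfloor$ coordinates. If $\delta_0$ is small enough, then $\lfloor n/t\rfloor\ge n^{1/4}$. Apply the last part of (F5) to each group and average. This gives signs $\sigma$ and one index $k_i$ from each group such that
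\[
\frac1t\sum_{i=1}^t\langle\sigma,y_{k_i}\rangle\ge c_1\min\big\{\sqrt{(\ln n)/K},\,1\big\},
\]
where $c_1>0$ is absolute. The left-hand side is at most $\E_{\wQ}h$ for $h(\xi):=\frac1t|\sum_i\xi_{k_i}|\in\mathcal A_2$. By \eqref{eq:test}, $\E_{\wQ}h\le t^{-1/2}+2\delta\le3\delta$. Taking $\delta_0<c_1/3$, we conclude that $K\ge c_1^2\ln n/(9\delta^2)$. The two bounds together prove (i).

(ii) Apply \eqref{eq:test} to the indicator of $\{\xi_k=0\}$, with $\lambda_k=1/2$ and all other multipliers zero. The envelope is $1-|\zeta_k|/2$, so $\E_{\wQ}|\xi_k|\ge1/2$.

Let $t:=\lceil2\delta^{-2}\ln(mn)\rceil$ and $q:=m\lfloor n/4\rfloor$. The hypothesis gives $2t+2\le\min\{n,r\}$. Given $g$ as in \eqref{eq:g}, divide the $2q$ vectors $\pm v_j$ into $m$ groups of $p:=2\lfloor n/4\rfloor\le n-t$ vectors. To a group $y_1,\ldots,y_p$ associate the polyhedron
\[
\Big\{\xi\in\R^n:\ \xi_{[t]}=\sum_{i=1}^p\frac{1+\xi_{t+i}}2\,y_i,\quad\sum_{i=1}^p\frac{1+\xi_{t+i}}2=1\Big\}.
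\]
It is described by $2t+2\le r$ inequalities. The projection of its intersection with $\Xi$ onto the first $t$ coordinates is the convex hull of the group.

Let $h$ be the indicator of the union of these $m$ polyhedra, and let $Y$ be the union of the $m$ convex hulls. Take $\lambda_k=1/(2t)$ for $k\le t$ and $\lambda_k=0$ otherwise. Then
\[
h_\bl(\zeta)=1-\frac1{2t}\min_{y\in Y}\|\zeta_{[t]}-y\|_1.
\]
By \eqref{eq:l1}, $h_\bl\ge(1+g)/2$ on $\Xi$, with equality on $\{-1,1\}^n$. Hence \eqref{eq:test} gives $\E_{\wQ}g\le\E_Qg+2\delta$. Since $2q\le mn$, Lemma~\ref{lem:fit} applies and yields $K\ge cmn/\delta^2$.

(iii) Let $Y$ be the convex hull of the atoms of $\wQ$, and let $h(\xi):=-\frac1n\min_{y\in Y}\|\xi-y\|_1$. This function is concave and $\bl$-Lipschitz with $\lambda_k=1/n$, and $\E_{\wQ}h=0$. By \eqref{eq:test}, \eqref{eq:l1}, and (F5),
\[
2\delta\ge-\E_Qh=1-\frac1n\E_Q\max_{l\in[K]}\langle z^l,\xi\rangle\ge1-\sqrt{\frac{2\ln K}n},
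\]
which is the claim.
\end{proof}

\end{document}
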